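\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Reconstruction Error of Block Sparse Recovery\\ via Zero-point Attracting Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the effect of measurement noise on the block zero-point attracting projection (BZAP) algorithm, which minimizes a non-convex approximation of the $l_{2,0}$ norm under linear constraints. Liu, Jin and Gu bounded the error of the minimizer of this cost in a small ball around the signal. Their bound grows like the square root of the number of blocks. For Gaussian measurements we replace it by an explicit formula, with upper and lower bounds that agree up to a factor $1+o(1)$. The result is non-asymptotic and allows every block length $D$. It holds for all stationary points in a much larger ball, and for the BZAP iterates started from the usual initialization. It shows when BZAP attains the error of the oracle estimator, and that the block structure reduces the excess error by at most a factor of order $D^{1/4}$, where the earlier bound suggested $D^{1/2}$.
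\end{abstract}

\section{Introduction}
Block compressed sensing \cite{EM} is concerned with a signal $\xb\in\mathbb{R}^n$ made of $N$ blocks $\xb_1,\dots,\xb_N$ of length $D$, of which only the $K$ blocks indexed by an unknown set $T$ are non-zero. The signal is observed through
\begin{equation}
\by=\bA\xb+\bv,\qquad \bA\in\mathbb{R}^{m\times n},\qquad 1\le KD<m<n .
\end{equation}
The convex method $l_{2,1}$-opt minimizes $\|\bx\|_{2,1}=\sum_k\|\bx_k\|$ over the solution space $L=\{\bx:\bA\bx=\by\}$. The BZAP algorithm of Liu, Jin and Gu \cite{LJG}, a block version of ZAP \cite{JGM}, uses instead the cost
\begin{equation}
J(\bx)=\sum_{k=1}^N F_\alpha(\|\bx_k\|),\qquad F_\alpha(w)=1-(1-\alpha|w|)_+^2 ,
\end{equation}
which is a group form of the minimax concave penalty \cite{Zhang}. Assume that
\begin{equation}\label{strong}
\|\xb_k\|>1/\alpha\quad\text{for all }k\in T,
\end{equation}
and put $d=\min_{k\in T}\min(1/\alpha,\|\xb_k\|-1/\alpha)$. The main theorem of \cite{LJG} states that, if $\bA_T$ has full column rank, the minimizer $\xh$ of $J$ on $L\cap B(\xb,d)$ obeys
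\begin{equation}\label{old}
\|\xh-\xb\|\le 2\sqrt N\,(1+\|\bA_T^\dagger\bA_{T^c}\|)\|\bA^\dagger\bv\|+\|\bA_T^\dagger\bv\| .
\end{equation}
For a standard Gaussian matrix with $2KD\le m\le n/2$, the right side is at least of order $\sqrt N\sigma$, where $\sigma=\|\bv\|/\sqrt m$. The oracle estimator, which knows $T$, has error of order $\sigma\sqrt{KD/m}$. Besides this gap, (\ref{old}) does not cover the other local minimums or the output of the algorithm.

Later work deals with parts of the problem. For $D=1$, Chen and Gu \cite{CG} proved convergence of the iterations under a null space condition. For the cost $J$, their theorem needs a starting point within $2/(5\alpha)$ of $\xb$, and their error bound is at least $\sqrt n\|\bv\|/\sigma_{\min}(\bA)$. Sharper results are known for convex costs and Gaussian matrices. Wojtaszczyk \cite{Woj} obtained the error $O(\sigma)$ for $l_1$ minimization. Chinot, L\"offler and van de Geer \cite{CLG} obtained it for $l_{2,1}$-opt when $n\gtrsim m\log m$, $D\gtrsim\log N$ and $KD/m$ is small. For independent noise and $D=1$, the squared error of $l_1$ minimization is known precisely when $n/m$ is fixed \cite{LW}, and is asymptotic to $\sigma^2/\log(n/m)$ for very sparse signals when $n\gg m$ \cite{WDY,KP}. Non-convex penalties have been analyzed in penalized regression, up to constants \cite{Loh} or for proportional dimensions \cite{Vil}.

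The closest work is that of Oymak, Thrampoulidis and Hassibi \cite{OTH}. For the LASSO with a convex penalty, they found the normalized squared error $\Delta/(m-\Delta)$, where $\Delta$ is a Gaussian squared distance to the scaled subdifferential, in the regime $\sigma\to0$ and $\Delta\asymp m$. The form of our formula, the linearization of the cost at $\xb$, and the critical scale $\tau$ below all come from their paper.

In this paper, such a formula is proved for the non-convex, equality constrained problem of BZAP, at explicit noise levels and without proportionality between the dimensions. It holds simultaneously for all stationary points in a ball whose radius, under (\ref{strong}) and in the above range of $m$, is at least of order $\alpha^{-1}\sqrt{m/(D+\log N)}$. This ball can contain the starting point of BZAP, so the formula also describes the algorithm. Condition (\ref{strong}) is not required for the formula. We then evaluate the error for all $m,N,K,D$.

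Section 2 recalls the algorithm and defines the parameters of the formula. Section 3 proves the stability theorems. Section 4 compares BZAP with the oracle estimator, ZAP and $l_{2,1}$-opt, and section 5 concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $B(\bx,R)$ for a closed ball, and $w_+=\max(w,0)$. The transpose and pseudo inverse of $\bA$ are $\bA^*$ and $\bA^\dagger$, and a subscript $T$ or $T^c$ selects blocks. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Unless otherwise stated, $\xb$ is fixed and $\bA$ has independent $\mathcal N(0,1)$ entries.

\section{Block ZAP Algorithm and Its Parameters}
Let $G=J/(2\alpha)$. Its generalized gradient $\partial G(\bx)$ is the set of vectors $\bxi$ with blocks
\begin{equation}\label{grad}
\bxi_k=(1-\alpha\|\bx_k\|)_+\bu_k,
\end{equation}
where $\bu_k=\bx_k/\|\bx_k\|$ if $\bx_k\ne0$, and $\bu_k$ is any vector of norm at most $1$ otherwise. The derivative of $G$ in a direction $\be$ is $\max_{\bxi\in\partial G(\bx)}\ip{\bxi}{\be}$. With $\bP=\mathbf I-\bA^\dagger\bA$, the attraction and projection steps of BZAP combine into
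\begin{equation}\label{iter}
\bx(0)=\bA^\dagger\by,\qquad \bx(j+1)=\bx(j)-2\alpha\kappa\,\bP\bxi(j),\qquad \bxi(j)\in\partial G(\bx(j)).
\end{equation}
A point $\bx\in L$ is \emph{stationary} if $\bP\bxi=0$ for some $\bxi\in\partial G(\bx)$. Every local minimizer of $J$ on $L$ is stationary. Our results involve the following deterministic parameters.

\emph{The threshold $\tau$}: Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^D$, and put $M=N-K$, $a(t)=\E(\chi-t)_+$ and $b(t)=\E(\chi-t)_+^2$. The function $b(t)+ta(t)=\E[\chi(\chi-t)_+]$ decreases strictly and continuously from $D$ to $0$. Hence there is a unique $\tau>0$ with
\begin{equation}\label{tau}
KD+M\,[\,b(\tau)+\tau a(\tau)\,]=m .
\end{equation}

\emph{The effective dimension $\Delta$}: Define
\begin{equation}\label{Delta}
\Delta=KD+\tau^2\,[\,K-J(\xb)\,]+Mb(\tau).
\end{equation}
The three terms account for the active blocks, the gap between $J(\xb)$ and the $l_{2,0}$ norm, and the noise absorbed by the inactive blocks. We assume throughout that $\Delta<m$. Under (\ref{strong}) the middle term vanishes, and this assumption follows from (\ref{tau}).

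\emph{The error $\rho$ and the radius $R$}: With $\sigma=\|\bv\|/\sqrt m$, let
\begin{equation}\label{rho}
\rho=\sigma\sqrt{\frac{\Delta}{m-\Delta}},\qquad
R=\frac{m-\Delta}{4\alpha\tau\sqrt m},\qquad
\Gamma=\sqrt\Delta\Big(1-\frac\Delta m\Big).
\end{equation}
Finally, let $\Lambda=\alpha+2\max_{k\in T}(\|\xb_k\|^{-1}-\alpha)_+$, which equals $\alpha$ under (\ref{strong}).

\section{Stability of the Stationary Points and the Iterates}
We first treat a fixed noise vector. By conditioning, this includes any noise independent of $\bA$.

\begin{theorem}\label{main}
Fix $\bv\ne0$ and $s\ge2$, and suppose that
\[
\varepsilon:=50\sqrt{(s+\Lambda\tau\rho)/\Gamma}\le1 .
\]
Then the following statements hold together with probability at least $1-48e^{-s^2/2}$.

(i) The ball $B(\xb,R)$ contains a local minimizer of $J$ on $L$, and every stationary point $\xh$ in this ball satisfies
\begin{equation}\label{law}
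(1-\varepsilon)\rho\le\|\xh-\xb\|\le(1+\varepsilon)\rho .
\end{equation}

(ii) Under (\ref{strong}), every minimizer $\xh$ of $J$ on $L\cap B(\xb,d)$ satisfies the upper bound in (\ref{law}). It also satisfies the lower bound if $d\ge(1+\varepsilon)\rho$.

(iii) If $\|\xb\|\le R/2$ and $0<\kappa\le\rho/(\alpha\tau N)$, then the iterates (\ref{iter}) satisfy
\[
\big|\,\|\bx(j)-\xb\|-\rho\,\big|\le6\sqrt\varepsilon\,\rho\qquad\text{for all }j\ge\frac{\tau R^2}{4\alpha\kappa\rho}.
\]
\end{theorem}

The proof uses Gordon's comparison inequality \cite{Gordon} and its convex converse, as given in \cite[Theorem 3]{TOH}. Let $U\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact, let $\psi$ be continuous on $U\times Y$, and let $\bg\in\mathbb R^n$ and $\bw\in\mathbb R^m$ be independent standard Gaussian vectors. Put
\begin{align*}
\Phi&=\min_{\bh\in U}\max_{\bu\in Y}\ \ip{\bu}{\bA\bh}+\psi(\bh,\bu),\\
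\phi&=\min_{\bh\in U}\max_{\bu\in Y}\ \|\bh\|\ip{\bw}{\bu}-\|\bu\|\ip{\bg}{\bh}+\psi(\bh,\bu).
\end{align*}
Then $\Pr(\Phi<\nu)\le2\Pr(\phi\le\nu)$ for every real $\nu$. If $U,Y$ are convex and $\psi$ is convex-concave, then also $\Pr(\Phi>\nu)\le2\Pr(\phi\ge\nu)$. Taking monotone limits in $\nu$ gives, respectively,
\begin{equation}\label{cgmt}
\Pr(\Phi<\nu)\le2\Pr(\phi<\nu),\qquad \Pr(\Phi>\nu)\le2\Pr(\phi>\nu).
\end{equation}
Uniform inequalities like the one in Step 2 appear in \cite{ZKSS}. The distance recursion in Step 6 is the usual one for weakly convex costs \cite{CG,DDMP}.

\begin{proof}
Put $\eta=(\varepsilon/50)^2\le1/2500$, $S=\sqrt{\Delta/m}$, $c=\sqrt{1-S^2}$ and $\beta=(m-\Delta)/(\tau\sqrt\Delta)$. The definitions give
\begin{equation}\label{ids}
\rho=\frac{\sigma S}{c},\qquad \Gamma=\sqrt m\,Sc^2,\qquad \beta\tau=\frac{\Gamma}{S^2},\qquad R=\frac{\Gamma}{4\alpha\tau S}\ge\frac{625\rho}{S}.
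\end{equation}
Let $\cC=\partial G(\xb)$. All its elements have the same blocks $\bar\bxi_T$ on $T$, and $\|\bar\bxi_T\|^2=K-J(\xb)$. Its support function
\[
f(\bh)=\ip{\bar\bxi_T}{\bh_T}+\|\bh_{T^c}\|_{2,1}
\]
is the linearization of $G$ at $\xb$. We will show that the near-minimizers of $f$ subject to $\bA\bh=\bv$ form a small set at distance about $\rho$ from the origin, and that this set attracts all other feasible points within distance $R$.

\emph{Step 1: an event for $\bg$ and $\bw$.}
For $t\ge0$ we have
\begin{equation}\label{dist}
\dist(\bg,t\cC)=\max_{\|\be\|\le1}\,[\ip{\bg}{\be}-tf(\be)],
\end{equation}
which is non-negative and convex in $t$. Therefore
\[
\omega(t):=[\E\dist^2(\bg,t\cC)]^{1/2}=[KD+t^2\|\bar\bxi_T\|^2+Mb(t)]^{1/2}
\]
is convex. From $b'=-2a$ and (\ref{tau}) we get $\omega(\tau)=\sqrt\Delta$ and $\omega'(\tau)=-\beta$. Thus $\Psi(t)=\beta t+\omega(t)$ attains its minimum $\Psi_*=\sqrt m/S$ at $\tau$, and it tends to infinity with $t$. Write $\{t\ge0:\Psi(t)\le\Psi_*+4s\}=[t_-,t_+]$, and let $t_{\rm m}$ be the midpoint of this interval.

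Write $\bv=\|\bv\|\bu_0$ with $\|\bu_0\|=1$, and $\bw=w_1\bu_0+\bw_\perp$ with $\bw_\perp\perp\bu_0$. Let $\cE$ be the event that
\[
|w_1|\le s,\qquad \big|\|\bw_\perp\|-\sqrt m\big|\le2s,\qquad
|\dist(\bg,t\cC)-\omega(t)|\le2s\quad(t=t_-,t_{\rm m},t_+,\tau).
\]
A non-negative $1$-Lipschitz function $Z$ of a standard Gaussian vector obeys $\Pr(|Z-\E Z|>s)\le2e^{-s^2/2}$ and $0\le(\E Z^2)^{1/2}-\E Z\le1$. As $s\ge2$, it follows that $\Pr(\cE^c)\le12e^{-s^2/2}$. On $\cE$, the triangle inequality in $\mathbb R^2$ and (\ref{dist}) give, for all $\bh$,
\begin{align}
\Big|\,\big\|\,\|\bh\|\bw-\bv\big\|-\sqrt{m(\|\bh\|^2+\sigma^2)}\,\Big|&\le3s\|\bh\|,\label{E1}\\
\ip{\bg}{\bh}&\le\tau f(\bh)+(\sqrt\Delta+2s)\|\bh\|.\label{E2}
\end{align}
Let $X=\{\be:\|\be\|\le1,\ f(\be)\le\beta\}$. We claim that, on $\cE$,
\begin{equation}\label{E3}
\max_{\be\in X}\ip{\bg}{\be}\ge\sqrt m/S-10s .
\end{equation}
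Since $f(0)<\beta$, Lagrange duality and (\ref{dist}) show that the left side is the minimum over $t\ge0$ of the convex function $\hat\Psi(t)=\beta t+\dist(\bg,t\cC)$. We have $\hat\Psi(t_+)\ge\Psi_*+2s\ge\hat\Psi(\tau)$, and the same holds at $t_-$ unless $t_-=0$. So the minimum is attained in $[t_-,t_+]$. On this interval $\hat\Psi\le\Psi_*+6s$, because this holds at the endpoints. Convexity then gives
\[
\hat\Psi(t)\ge2\hat\Psi(t_{\rm m})-\hat\Psi(2t_{\rm m}-t)\ge\Psi_*-10s,
\]
which proves (\ref{E3}).

\emph{Step 2: transfer to $\bA$.}
Take for $U$ a ball centered at the origin, for $Y$ the unit sphere, and
\[
\psi=-\ip{\bu}{\bv}+\tau f(\bh)+(\sqrt\Delta+5s)\|\bh\|-\sqrt{m(\|\bh\|^2+\sigma^2)}.
\]
By (\ref{E1}) and (\ref{E2}), $\phi\ge0$ on $\cE$. Apply (\ref{cgmt}) and let the radius of $U$ tend to infinity. With probability at least $1-24e^{-s^2/2}$,
\begin{equation}\label{lower}
\|\bA\bh-\bv\|+\tau f(\bh)\ge\sqrt{m(\|\bh\|^2+\sigma^2)}-(\sqrt\Delta+5s)\|\bh\|\quad\text{for all }\bh .
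\end{equation}

Next, let $\gamma=26s/(\beta\tau)\le26\eta$ and $\rho'=\rho/\sqrt{1-\gamma}\le(1+\gamma)\rho$. Take $U=\rho'X$, for $Y$ the unit ball, and $\psi=-\ip{\bu}{\bv}$. Then
\[
\Phi=\min_{\bh\in U}\|\bA\bh-\bv\|,\qquad
\phi=\min_{\bh\in U}\big(\big\|\,\|\bh\|\bw-\bv\big\|-\ip{\bg}{\bh}\big)_+ .
\]
On $\cE$, choose $\bh=\rho'\be$ with $\be$ a maximizer in (\ref{E3}). By (\ref{E1}), the expression in parentheses is at most
\[
\sqrt{m(\rho'^2+\sigma^2)}-\rho'\Big(\frac{\sqrt m}S-13s\Big)
=\rho'\Big[\frac{\sqrt m}{S}\big(\sqrt{1-c^2\gamma}-1\big)+13s\Big]
\le\rho'\Big[13s-\frac{\beta\tau\gamma}2\Big]=0 .
\]
By the second inequality of (\ref{cgmt}), with probability at least $1-24e^{-s^2/2}$ there is a vector $\bh^0$ such that
\begin{equation}\label{upper}
\bA\bh^0=\bv,\qquad f(\bh^0)\le\beta\rho'\le\beta\rho+26s\rho/\tau .
\end{equation}
From now on we assume (\ref{lower}) and (\ref{upper}). The remaining steps are deterministic.

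\emph{Step 3: the near-minimizers of $f$.}
For $\bA\bh=\bv$, define
\[
z=\frac{\|\bh\|}{\rho},\qquad q(\bh)=\frac{\tau\,[f(\bh)-\beta\rho]}{\Gamma\rho}.
\]
Since $S\|\bh\|+c\sigma\le\sqrt{\|\bh\|^2+\sigma^2}\le\rho(1+Sz)/S$, we have
\[
\sqrt{\|\bh\|^2+\sigma^2}-S\|\bh\|-c\sigma
=\frac{c^2(\|\bh\|-\rho)^2}{\sqrt{\|\bh\|^2+\sigma^2}+S\|\bh\|+c\sigma}
\ge\frac{Sc^2\rho\,(z-1)^2}{2(1+Sz)} .
\]
As $\tau\beta\rho=\sqrt m\,c\sigma$, relations (\ref{lower}) and (\ref{upper}) imply
\begin{equation}\label{q}
q(\bh)\ge\frac{(z-1)^2}{2(1+Sz)}-5\eta z,\qquad q(\bh^0)\le\frac{26s}{\Gamma}\le26\eta .
\end{equation}
The set $H=\{\bh:\bA\bh=\bv,\ q(\bh)\le121\eta\}$ is convex and contains $\bh^0$. For $\bh\in H$, (\ref{q}) gives $(z-1)^2\le242\eta(1+z)^2$, so $|z-1|\le\varepsilon(1+z)/3$. This forces $z\le2$, and then
\begin{equation}\label{shell}
\big|\,\|\bh\|-\rho\,\big|\le\varepsilon\rho\qquad(\bh\in H).
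\end{equation}
The midpoint of $\bh$ and $\bh^0$ also lies in $H$. The parallelogram law therefore gives
\begin{equation}\label{diam}
\|\bh-\bh^0\|^2\le4\rho^2[(1+\varepsilon)^2-(1-\varepsilon)^2]=16\varepsilon\rho^2\qquad(\bh\in H).
\end{equation}

\emph{Step 4: the gradient outside $H$.}
Let $\bx=\xb+\bh$ and $\bxi\in\partial G(\bx)$. For every $\bh'\in\mathbb R^n$,
\begin{equation}\label{sub}
\ip{\bxi}{\bh}\ge f(\bh)-\alpha\|\bh\|^2,\qquad
\ip{\bxi}{\bh'}\le f(\bh')+\Lambda\|\bh\|\|\bh'\| .
\end{equation}
Indeed, $G(\bx)+\frac\alpha2\|\bx\|^2$ is convex, because its radial derivative in each block is $\max(1,\alpha\|\bx_k\|)$. Monotonicity of its subdifferential $\partial G(\bx)+\alpha\bx$ gives the first inequality. For the second, $\|\bxi_k\|\le1$ when $k\notin T$. When $k\in T$, the vector $\bu_k$ in (\ref{grad}) is within $2\|\bh_k\|/\|\xb_k\|$ of $\xb_k/\|\xb_k\|$, also if $\bx_k=0$. Hence
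\[
\|\bxi_k-\bar\bxi_k\|\le\alpha\|\bh_k\|+(1-\alpha\|\xb_k\|)_+\frac{2\|\bh_k\|}{\|\xb_k\|}\le\Lambda\|\bh_k\|,
\]
and the Cauchy--Schwarz inequality completes the proof of (\ref{sub}).

We now claim that
\begin{equation}\label{key}
\bA\bh=\bv,\quad\|\bh\|\le R,\quad\bh\notin H\qquad\Longrightarrow\qquad\ip{\bxi}{\bh-\bh^0}\ge2\rho/\tau .
\end{equation}
By (\ref{sub}), (\ref{q}) and $\|\bh^0\|\le2\rho$,
\begin{equation}\label{split}
\frac{\tau}{\Gamma\rho}\ip{\bxi}{\bh-\bh^0}\ge q(\bh)-\frac{26s}{\Gamma}-\frac{\tau\rho}{\Gamma}(\alpha z^2+2\Lambda z).
\end{equation}
Since $\eta\Gamma\ge s\ge2$, it suffices to show that the right side is at least $\eta$. There are two cases.

1) If $z\le10$, the subtracted terms total at most $120\eta$, while $q(\bh)>121\eta$.

2) If $z>10$, then $z^2\le\frac54(z-1)^2$ and $(z-1)^2\ge\frac23(1+z)^2$. From $\|\bh\|\le R$ and (\ref{ids}) we get $\alpha\tau\rho(1+Sz)/\Gamma\le\eta+\frac14$. Hence
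\[
\frac{\alpha\tau\rho}{\Gamma}z^2\le\frac{(z-1)^2}{3(1+Sz)} .
\]
By (\ref{q}), the right side of (\ref{split}) is then at least
\[
\frac{(z-1)^2}{6(1+Sz)}-26\eta(1+z)\ge\Big(\frac19-26\eta\Big)(1+z)\ge\eta .
\]
This proves (\ref{key}).

\emph{Step 5: proof of (i) and (ii).}
Write $\xh=\xb+\bh$. If $\xh$ is stationary, some $\bxi\in\partial G(\xh)$ has $\ip{\bxi}{\bh-\bh^0}=0$, because $\bh-\bh^0\in\ker\bA$. If $\xh$ minimizes $J$ on a convex subset of $L$ containing $\xb+\bh^0$, the derivative towards that point is non-negative, so some $\bxi\in\partial G(\xh)$ has $\ip{\bxi}{\bh-\bh^0}\le0$. In both situations, $\|\bh\|\le R$ implies $\bh\in H$ by (\ref{key}), and (\ref{law}) follows from (\ref{shell}). In particular, a minimizer of $J$ on $L\cap B(\xb,R)$ lies in the interior of the ball, and is a local minimizer on $L$. This proves (i).

For (ii), if $\|\bh^0\|>d$ then $\|\bh\|\le d<(1+\varepsilon)\rho$, and nothing more is claimed. Suppose $\|\bh^0\|\le d$. It remains to check that $\|\bh\|\le R$. Under (\ref{strong}) we have $\bar\bxi_T=0$ and, as in \cite{LJG},
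\begin{equation}\label{sandwich}
K+\alpha f(\bh')\le J(\xb+\bh')\le K+2\alpha f(\bh')\qquad(\|\bh'\|\le d).
\end{equation}
Thus $f(\bh)\le2f(\bh^0)$, which gives $S^2q(\bh)\le1+52\eta$. If $Sz>10$, then (\ref{q}) would give
\[
S^2q(\bh)\ge\frac{(Sz-1)^2}{2(1+Sz)}-5\eta Sz\ge\Big(\frac13-5\eta\Big)(1+Sz)>3,
\]
a contradiction. So $\|\bh\|\le10\rho/S\le R$.

\emph{Step 6: proof of (iii).}
Let $\bh(j)=\bx(j)-\xb$ and $\delta_j=\|\bh(j)-\bh^0\|$. Since $\bx(0)$ is the projection of the origin onto $L$, we have $\delta_0\le\|\xb+\bh^0\|\le R/2+2\rho$. Note that $\|\bxi(j)\|^2\le N$. If $\bh(j)\notin H$ and $\|\bh(j)\|\le R$, then (\ref{key}) gives
\begin{equation}\label{descent}
\delta_{j+1}^2\le\delta_j^2-8\alpha\kappa\rho/\tau+4\alpha^2\kappa^2N\le\delta_j^2-4\alpha\kappa\rho/\tau .
\end{equation}
Also $\beta\le Ma(\tau)/\sqrt{Mb(\tau)}\le\sqrt N$, so $\tau\sqrt N\ge\beta\tau\ge\Gamma$. Each step therefore has length at most $2\alpha\kappa\sqrt N\le2\rho/\Gamma\le\sqrt\varepsilon\rho$. By (\ref{diam}), $\bh(j)\in H$ implies $\delta_{j+1}\le5\sqrt\varepsilon\rho$.

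By induction, $\delta_j\le R/2+5\rho$ and $\|\bh(j)\|\le R/2+7\rho\le R$ for all $j$. By (\ref{descent}), the sequence first enters $H$ at some time $j_0\le\tau R^2/(4\alpha\kappa\rho)$. A second induction gives $\delta_j\le5\sqrt\varepsilon\rho$ for all $j\ge j_0$. Combining this with (\ref{shell}) for $\bh^0$ proves (iii).
\end{proof}

We add two remarks on the relation to (\ref{old}).

\emph{The noise level}: The upper bound in (ii) does not need small noise. If $\alpha\rho\ge1$, then $\|\xh-\xb\|\le d\le\rho$ trivially. Otherwise $\varepsilon\le\varepsilon_0:=50\sqrt{(s+\tau)/\Gamma}$. So whenever $\varepsilon_0\le1$, the right side of (\ref{old}) can be replaced by $(1+\varepsilon_0)\rho$ for each fixed $\bv$, with the stated probability.

\emph{Arbitrary matrices}: Some assumption on $\bA$ is needed, since in general not even the constant $2$ in (\ref{old}) can be lowered. Take $D=\alpha=1$, $N\ge4$ and $\xb=2\be_N$, where $\be_k$ are the coordinate vectors, so that $d=1$. Let $\bA$ have orthonormal rows and kernel spanned by $\mathbf n=\be_1-(2N-5)^{-1}\sum_{k=2}^{N-1}\be_k$, and let $\bv=\bA\be_1$. Points of $L\cap B(\xb,1)$ have the form $\xb+\be_1-\theta\mathbf n$ with $\theta\ge0$. The cost equals $2$ at $\theta=0$, is concave on $[0,1]$, and is at least $1+(N-2)F_1(1/(2N-5))>2$ for $\theta\ge1$. Thus $\|\xh-\xb\|=1$. Since $\bA_T^\dagger\bA_{T^c}=0$ and $\bA_T^\dagger\bv=0$, the right side of (\ref{old}) is at most $2\sqrt{N(N-2)}/(2N-5)$, which tends to $1$.

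For Gaussian matrices, the factor $\sqrt N$ disappears even if the noise is chosen after seeing $\bA$. The proof follows the quotient property approach of \cite{Woj}.

\begin{theorem}\label{uniform}
Assume (\ref{strong}) and $2\le s\le\Gamma/52$. With probability at least $1-48e^{-s^2/2}$, simultaneously for all $\bv\in\mathbb R^m$, every stationary point $\xh$ in $B(\xb,R)$ and every minimizer $\xh$ of $J$ on $L\cap B(\xb,d)$ satisfies
\[
\|\xh-\xb\|\le\frac{40\,\sigma}{1-\Delta/m}.
\]
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. Step 1 and (\ref{lower}) used only $s\ge2$ and $\Delta<m$, and they hold for $\bv=0$ with any unit vector $\bu_0$. As $1-S\ge c^2/2$ and $5s\le0.1\sqrt m\,c^2$, with probability at least $1-24e^{-s^2/2}$ we have
\begin{equation}\label{re}
\|\bA\bh\|+\tau f(\bh)\ge0.4\sqrt m\,c^2\|\bh\|\quad\text{for all }\bh .
\end{equation}
Next apply (\ref{cgmt}) to $\bA^*$, with $\Phi=\min_{\|\bu\|=1}\max_{\be\in X}\ip{\be}{\bA^*\bu}$. On $\cE$, by (\ref{E3}),
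\[
\phi\ge\max_{\be\in X}\ip{\bg}{\be}-\|\bw\|\ge\frac{\sqrt m(1-S)}S-13s\ge\frac{\beta\tau}4 .
\]
So with probability at least $1-24e^{-s^2/2}$, the compact convex set $\bA X$ contains $B(0,\beta\tau/4)$.

Assume both events, take any $\bv$, and put $\bar\rho=\sigma/c^2$. By scaling there is $\bh^0$ with $\bA\bh^0=\bv$, $\|\bh^0\|\le4\bar\rho$ and $\tau f(\bh^0)\le4\|\bv\|$. Write $\xh=\xb+\bh$. For a stationary point in $B(\xb,R)$, (\ref{sub}) gives
\[
\tau f(\bh)\le4\|\bv\|+\alpha\tau R(\|\bh\|+4\bar\rho),\qquad \alpha\tau R=\sqrt m\,c^2/4 .
\]
Then (\ref{re}) yields $0.4\|\bh\|\le6\bar\rho+\|\bh\|/4$, that is, $\|\bh\|\le40\bar\rho$. For a minimizer on $L\cap B(\xb,d)$, either $\|\bh\|\le d<\|\bh^0\|\le4\bar\rho$, or (\ref{sandwich}) gives $\tau f(\bh)\le8\|\bv\|$. In the latter case (\ref{re}) yields $\|\bh\|\le23\bar\rho$.
\end{proof}

\section{Comparison of Reconstruction Errors}
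In this section, the error $\rho$ is expressed through the dimensions of the problem. Let
\[
\ell=\log\Big(e+\frac{(N-K)\sqrt D}{m-KD}\Big),\qquad r=\frac{b(\tau)}{\tau a(\tau)} .
\]

\begin{theorem}\label{order}
For all $KD<m<n$, we have $\tau^2\lesssim D+\ell$ and
\begin{equation}\label{r}
r\asymp\frac{m-KD}{n-m}+\frac1{\ell+\sqrt{D\ell}} .
\end{equation}
Under (\ref{strong}),
\begin{equation}\label{decomp}
m-\Delta=\frac{m-KD}{1+r},\qquad \rho^2=\sigma^2\,\frac{KD+mr}{m-KD}.
\end{equation}
\end{theorem}

\begin{proof}
Write $a=a(\tau)$, $b=b(\tau)$ and $\mu=b+\tau a=(m-KD)/M$. Under (\ref{strong}) we have $m-\Delta=M\tau a$, which gives (\ref{decomp}). In general, $\mu=\E[\chi(\chi-\tau)_+]\le\sqrt{Db}$ by the Cauchy--Schwarz inequality, so
\begin{equation}\label{cs}
r=\frac b{\mu-b}\ge\frac{\mu}{D-\mu}=\frac{m-KD}{n-m}.
\end{equation}
The density $p$ of $\chi$ is proportional to $e^{-V(t)}$, where $V(t)=t^2/2-(D-1)\log t$. At $t_0=\sqrt{D-1}$ we have $V'(t_0)=0$. Moreover $V''\ge1$ everywhere, and $V''\le2$ to the right of $t_0$. Hence $p(t)\le p(t_0)e^{-(t-t_0)^2/2}$ for all $t>0$, and
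\begin{equation}\label{density}
e^{-2\theta u-u^2}\le\frac{p(t_0+\theta+u)}{p(t_0+\theta)}\le e^{-\theta u-u^2/2}\qquad(\theta,u\ge0).
\end{equation}
Integration gives $p(t_0)\asymp1$, $\E(\chi-t_0)^2\lesssim1$ and $\Pr(\chi\ge t_0+2)\gtrsim1$. Now set $\theta=\tau-t_0$, and consider two cases.

1) If $\theta\ge1$, then $\tau\asymp\sqrt D+\theta$, and (\ref{density}) gives $a\asymp p(\tau)/\theta^2$ and $b\asymp p(\tau)/\theta^3$. Thus $r\asymp1/(\tau\theta)$ and $\mu\asymp\tau p(\tau)/\theta^2$. Since $e^{-\theta^2}\lesssim p(\tau)\lesssim e^{-\theta^2/2}$, we obtain
\[
e^{\theta^2/2}\lesssim\sqrt D/\mu\lesssim\theta^2e^{\theta^2},
\]
so $\ell\asymp\theta^2$. Therefore $\tau^2\asymp D+\ell$ and $r\asymp1/(\ell+\sqrt{D\ell})$. With (\ref{cs}), this proves (\ref{r}).

2) If $\theta<1$, then $\tau\le2\sqrt D$. The event $\chi\ge t_0+2$ shows that $a\gtrsim2-\theta$ and $\mu\gtrsim\sqrt D(2-\theta)$. Also $a^2\le b\le\E(\chi-\tau)^2\lesssim(2-\theta)^2$. Hence
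\[
r\asymp\frac{2-\theta}{\tau}\gtrsim\frac1{\sqrt D}\ge\frac1{\ell+\sqrt{D\ell}} .
\]
Finally $D-\mu=\E[\chi\min(\chi,\tau)]\le\tau\sqrt D$, so $r\lesssim\mu/(D-\mu)$. With (\ref{cs}), this again proves (\ref{r}).
\end{proof}

For the discussion below, assume (\ref{strong}) and $2KD\le m\le n/2$. Then $r\lesssim1$ and $m-\Delta\asymp m$.

\subsection{Range of validity and number of measurements}
Theorem \ref{order} gives
\[
\varepsilon^2\lesssim\frac{s}{\sqrt{KD}}+\alpha\sigma\sqrt{\frac{D+\ell}{m}},\qquad
R\gtrsim\frac1\alpha\sqrt{\frac{m}{D+\ell}} .
\]
So the error in Theorem \ref{main}(i) is $(1+o(1))\rho$, with probability tending to one, as soon as $KD\to\infty$ and $\sigma\sqrt{(D+\ell)/m}=o(1/\alpha)$. In particular, $\sigma$ need not tend to zero. If $1<\alpha\|\xb_k\|\le\zeta$ on $T$, then $\|\xb\|\le\zeta\sqrt K/\alpha$. Since $\ell\le\log(e+N/K)$, the condition $\|\xb\|\le R/2$ of part (iii) holds once
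\[
m\ge C\zeta^2K\,[D+\log(N/K)]
\]
for an absolute constant $C$. For bounded $\zeta$, this is the usual number of measurements in block sparse recovery \cite{EM}.

By the standard bounds on Gaussian singular values, $\|\bA^\dagger\bv\|\gtrsim\|\bv\|/\sqrt n$ and $\|\bA_T^\dagger\bA_{T^c}\|\gtrsim\sqrt{n/m}$ with high probability. The right side of (\ref{old}) is then at least of order $\sqrt N\sigma$. Theorem \ref{uniform} gives $O(\sigma)$, and Theorem \ref{main} gives the actual value $\rho\asymp\sigma\sqrt{KD/m+r}$.

\subsection{The oracle estimator, ZAP and $l_{2,1}$-opt}
The oracle estimator $\bA_T^\dagger\by$ has mean square error $\sigma^2KD/(m-KD-1)$. By (\ref{decomp}), $\rho^2$ exceeds this asymptotically by the factor $1+mr/(KD)$. In the range just described, the stationary points in $B(\xb,R)$ therefore attain the oracle error, including its constant, if and only if $mr=o(KD)$. By (\ref{r}), this happens whenever $m\asymp KD$ and $n/m\to\infty$. It agrees with the near-oracle behavior reported in the simulations of \cite{LJG}.

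To compare with ZAP, suppose that every entry of the active blocks exceeds $1/\alpha$ in magnitude. The theorems then also apply with block length $1$ and sparsity $KD$, and only $r$ changes in (\ref{decomp}). Let $\lambda=(n-KD)/(m-KD)\ge2$, so that $\ell=\log(e+\lambda/\sqrt D)$. From (\ref{r}), $r_{\rm ZAP}/r_{\rm BZAP}\lesssim\sqrt D$ for all $D$, and
\[
\frac{r_{\rm ZAP}}{r_{\rm BZAP}}\asymp1+\sqrt{\frac{D}{\log\lambda}}\qquad(D\le\lambda).
\]
The excess error $\sigma\sqrt{mr/(m-KD)}$ is thus reduced by a factor of order $1+(D/\log\lambda)^{1/4}$ when $D\le\lambda$, and never by more than order $D^{1/4}$. The factor $\sqrt D$ in \cite{LJG} came from comparing two upper bounds.

Finally, the proof of (\ref{law}) for stationary points remains valid for $\alpha=0$, if we read $G=\|\cdot\|_{2,1}$, $J=0$ and $R=\infty$. So (\ref{law}) also describes $l_{2,1}$-opt, provided $\Delta<m$ and $\varepsilon\le1$ hold for these parameters. By (\ref{Delta}), its effective dimension exceeds that of BZAP by exactly $K\tau^2$.

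\section{Conclusion}
For Gaussian measurements, we have shown that the reconstruction error of BZAP is $\sigma\sqrt{\Delta/(m-\Delta)}$ to first order. This holds for the minimizer studied in \cite{LJG}, for all stationary points in a large ball, and for the iterates with a small constant step. The formula determines when the oracle error is attained and how much the block structure helps. The numerical constants were not optimized, and the bounds are informative only in high dimensions. Non-Gaussian matrices, stationary points outside $B(\xb,R)$, and the adaptive step rule of \cite{LJG} are not covered.

\end{document}
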